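# SHARP SAMPLE SIZES FOR RANDOM SAMPLING OF TRIGONOMETRIC POLYNOMIALS IN MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sample trigonometric polynomials of degree $M$ in each of $d$ variables at $r$ independent uniform points, and let $d\to\infty$ with $M=M(d)$ arbitrary. Put $D=(2M+1)^d$. The sample size needed for a two-sided sampling inequality of fixed accuracy $\mu$ has order $D(1+\log M/\log d)$, which is $o(D\log D)$. If $\log M/\log d\to\infty$, the threshold is asymptotic to $2D\log(2M+1)/(\mu\log d)$. When $r/D$ has a limit in $(1,\infty]$, the lower inequality alone has the threshold $e^{-(h+o(1))d}D\log D$, where $h$ is the least entropy of a band-limited function. If that limit is finite and $2M+1=d^{\alpha/2+o(1)}$, with $\alpha\ge0$ not a positive integer, the condition number converges to an explicit step function of $\alpha$.

## 1. Introduction

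The stability of least squares reconstruction from scattered data is governed by the extreme eigenvalues of the normal equations. For trigonometric polynomials in several variables, Bass and Gröchenig [4] proposed to study these eigenvalues on random sampling sets. They proved that the condition number is close to one, outside an event whose probability decays exponentially in the sample size. Their constants depend on the bandwidth and on the number of variables. We ask how far this dependence can be improved.

For a space of dimension $D$, the two proofs in [4] require about $D^2\log D$ samples and, with weights, about $(\pi d)^dD\log((\pi d)^dD)$ samples. These counts are worked out by Gröchenig, Pötscher and Rauhut [11]. They show that $CD\log D$ samples suffice with $C$ independent of $d$, and suggest that this order is optimal; see also [15, 16]. For fixed $d$, oversampling by a constant factor is indeed not enough, since the normalized largest eigenvalue then diverges (Tucci and Whiting [17]).

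Less is known when $d$ grows. Nordio, Chiasserini and Viterbo [14] obtained the Marchenko–Pastur law by letting first $M\to\infty$ and then $d\to\infty$. Limiting distributions and moments for related tensor models appear in [9, 19]. Such results do not control the extreme eigenvalues. Ambainis, Harrow and Hastings [2] found the largest eigenvalue for tensor products of a fixed number of Gaussian or spherical vectors. The general results of [8, 12] need uniform integrability or a small ball condition, and both fail here because of the Dirichlet kernel.

We treat three questions in the limit $d\to\infty$.

(a) How many samples does the sampling inequality of [4] require?

(b) How many does its lower half require?

(c) What is the condition number at a fixed oversampling ratio?

**Description of Results.** Let $\mathcal P_M$ be the span of the functions $e^{2\pi i l\cdot x}$, $l\in[-M,M]^d\cap\mathbb Z^d$. Let $x_1,\dots,x_r$ be independent and uniformly distributed in $[0,1]^d$. The inequality of [4, Theorem 1.2] is

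$$(1-\mu)r\|p\|_2^2\le\sum_{j=1}^r|p(x_j)|^2\le(1+\mu)r\|p\|_2^2\qquad\forall p\in\mathcal P_M.\tag{1}$$

It says that the spectrum of the Toeplitz-like matrix $\mathcal T_{ll'}=\sum_je^{-2\pi i(l-l')\cdot x_j}$ lies in $[(1-\mu)r,(1+\mu)r]$.

Throughout the paper $d\to\infty$, and $M\ge1$ and $r$ depend on $d$. We write

$$N=2M+1,\qquad D=N^d,\qquad \rho_d=\frac rD,\qquad \alpha_d=\frac{2\log N}{\log d}=\frac{2\log D}{d\log d}.$$

Limits of random variables are in probability, and "w.h.p." means with probability tending to one.

**Theorem 1.1.** *Fix $\mu,\varepsilon\in(0,1)$.*

*(a) Inequality (1) holds w.h.p. if $r\ge9\mu^{-2}(1+\alpha_d)D$. It fails w.h.p. if $r\le(1+\alpha_d)D/8$.*

*(b) Assume $\alpha_d\to\infty$, and put*
$$r_*=\frac{2}{\mu}\,\frac{D\log D}{d\log d}.$$
*Then (1) holds w.h.p. if $r\ge(1+\varepsilon)r_*$, and fails w.h.p. if $r\le(1-\varepsilon)r_*$.*

Thus for large bandwidths the order $D\log D$ can be lowered by a factor $d\log d$, and by no more. The obstruction is a cluster of about $\alpha_d$ almost coincident points. To describe its effect, let $\lambda_\pm=(\sqrt\rho\pm1)^2$ and

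$$\Lambda_k(\rho)=\begin{cases}\lambda_+,& k\le1+\sqrt\rho,\\[2pt] k+\dfrac{\rho k}{k-1},& k>1+\sqrt\rho.\end{cases}$$

**Theorem 1.2.** *(a) Assume $\rho_d\to\rho\in(1,\infty)$ and $\alpha_d\to\alpha\in[0,\infty)\setminus\{1,2,\dots\}$. Then $\lambda_{\max}(\mathcal T)/D\to\Lambda_{\lfloor\alpha\rfloor+1}(\rho)$.*

*(b) Assume $r\ge D$, $\rho_d+\alpha_d\to\infty$, and $\alpha_d/\rho_d\to\gamma\in[0,\infty]$. Then $\lambda_{\max}(\mathcal T)/r\to1+\gamma$.*

The smallest eigenvalue responds to holes rather than clusters. For $f\in L^2(\mathbb R)$ of norm one let $\mathcal E(f)=-\int|f|^2\log|f|^2$, and define

$$h=\inf\{\mathcal E(f):\ \|f\|_2=1,\ \operatorname{supp}\hat f\subseteq[-\tfrac12,\tfrac12]\}.$$

The sinc function shows that $h<\infty$. Since $\mathcal E(\hat f)\le0$, the Hirschman–Beckner inequality $\mathcal E(f)+\mathcal E(\hat f)\ge1-\log2$ from [5] gives $h\ge1-\log 2$.

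**Theorem 1.3.** *Assume $\rho_d\to\rho\in(1,\infty]$, and fix $\varepsilon\in(0,h)$.*

*(a) If $r\ge e^{-(h-\varepsilon)d}D\log D$, then $\lambda_{\min}(\mathcal T)/r\to(1-\rho^{-1/2})^2$.*

*(b) If $r\le e^{-(h+\varepsilon)d}D\log D$, then $\lambda_{\min}(\mathcal T)/r\to0$.*

At any fixed oversampling ratio above one, a lower sampling inequality therefore survives up to the doubly exponential bandwidth $M=\exp(e^{(h+o(1))d})$, and no further. Combining the two theorems gives the condition number.

**Corollary 1.4.** *Assume $\rho_d\to\rho\in(1,\infty)$. If $\alpha_d\to\alpha\in[0,\infty)\setminus\{1,2,\dots\}$, then*
$$\kappa(\mathcal T)\to\frac{\Lambda_{\lfloor\alpha\rfloor+1}(\rho)}{(\sqrt\rho-1)^2}.$$
*If $\alpha_d\to\infty$, then $\kappa(\mathcal T)\to\infty$.*

For $\alpha<1+\lfloor\sqrt\rho\rfloor$ this is the Bai–Yin value for matrices with independent entries [3]. From there on the limit jumps at every integer. The formula for $\Lambda_k$ is the familiar one for a rank one perturbation [6], and outliers created by rare local configurations are known from sparse random graphs [1]. The main work is to show that nothing else produces a more extreme eigenvalue.

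Section 2 contains preliminary estimates. Section 3 controls the resolvent at points that are isolated from the sample. Section 4 uses this to confine the spectrum when $M$ is polynomial in $d$. Section 5 reduces arbitrary bandwidths to that case and proves Theorem 1.2. Section 6 proves Theorems 1.3 and 1.1.

## 2. Trigonometric Polynomials in Many Variables

We dilate the unit cube to the torus $\mathbb T_N=(\mathbb R/N\mathbb Z)^d$, which has volume $D$. Let $H\subset L^2(\mathbb T_N)$ be the dilated copy of $\mathcal P_M$, and write $w^*u=\langle u,w\rangle$. The reproducing kernels $v(x)\in H$, defined by $v(x)^*p=p(x)$, are real-valued functions with

$$\|v(x)\|=1,\qquad\int_{\mathbb T_N}v(x)v(x)^*\,dx=I,\qquad v(x)^*v(y)=\prod_{i=1}^dK(x_i-y_i).$$

Here $K(s)=N^{-1}\sum_{|l|\le M}\cos(2\pi ls/N)=\sin(\pi s)/(N\sin(\pi s/N))$.

For the sample points put $v_j=v(x_j)$ and $A_n=\sum_{j\le n}v_jv_j^*$. Then $A_r$ is unitarily equivalent to $\mathcal T/D$. We fix the notation

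$$\tau=(5/6)^{d/16},\qquad\delta=e^{-(\log d)^3},\qquad U=\{x:|v(x)^*v(0)|>\delta\},\qquad\beta=|U|.$$

**Lemma 2.1.** *(i) Let $q\ge2$. If $\|p\|_q\le c\|p\|_2$ on $H$ in one variable, then $\|p\|_q\le c^d\|p\|_2$ on $H$ in $d$ variables.*

*(ii) $\|p\|_4^4\le\tau^8\|p\|_2^4$ for all $p\in H$.*

*(iii) $\beta\le d^{-d/2+o(d)}$, uniformly in $M$.*

*Proof.* (i) Apply the hypothesis in the last variable, exchange the $L^q$ and $L^2$ norms by Minkowski's inequality, and use induction.

(ii) By (i) we may take $d=1$. Let $p=N^{-1/2}\sum a_le^{2\pi ilx/N}$ with $\|a\|_2=1$, and put $c_j=\sum_l|a_la_{l+j}|$. Then $c_j\le1$. For $|j|>M$ the indices $l$ and $l+j$ range over disjoint sets, so $c_j\le1/2$. Let $W_{ll'}$ equal $1$ for $|l-l'|\le M$ and $1/2$ otherwise. Then
$$N\|p\|_4^4\le\sum_jc_j^2\le\sum_{l,l'}W_{ll'}|a_la_{l'}|\le\|W\|_{HS}=\big(N^2-\tfrac34M(M+1)\big)^{1/2}\le N\sqrt{5/6}.$$

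(iii) For $|s|\le1$, the inequality $1-\cos\theta\ge2\theta^2/\pi^2$ gives $0\le K(s)\le1-s^2/2$. For $1\le|s|\le N/2$ we have $|K(s)|\le1/(2|s|)$. In both cases $K(s)^2\le(1+s^2)^{-1}$. Hence for $q\ge1$
$$\beta\le\delta^{-2q}\Big(\int_{\mathbb R}(1+s^2)^{-q}ds\Big)^d\le\delta^{-2q}(C/\sqrt q)^d.$$
Take $q=d/(\log d)^3$. ∎

REMARKS: 1. The matrix Chernoff inequality [16] gives $\mathbb P(\|A_n\|\ge t)\le D(en/(Dt))^t$ for $t\ge n/D$. In particular,
$$\mathbb P\big(\|A_n\|>8(n/D+\log D)\big)\le D^{-2}.\tag{2}$$

2. For $\rho\ge1$, the Marchenko–Pastur law $\sigma_\rho$ of [13] has density $\sqrt{(\lambda_+-s)(s-\lambda_-)}/(2\pi s)$ on $[\lambda_-,\lambda_+]$. Its Stieltjes transform $m(z)=m_\rho(z)=\int(s-z)^{-1}d\sigma_\rho(s)$ satisfies
$$1+zm=\frac{\rho m}{1+m}.\tag{3}$$
Thus $m/(1+m)$ is the Stieltjes transform of the probability measure $\rho^{-1}s\,d\sigma_\rho(s)$.

3. Let $\rho>1$. On $(-\infty,\lambda_-]$ the function $m$ increases from $0$ to $1/(\sqrt\rho-1)$. On $[\lambda_+,\infty)$ it increases from $-1/(\sqrt\rho+1)$ to $0$. Consequently
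$$\lambda(1+m(\lambda))^2<\rho\quad(0<\lambda<\lambda_-),\qquad\lambda(1+m(\lambda))^2>\rho\quad(\lambda>\lambda_+).\tag{4}$$
Setting $m=-1/k$ in (3) shows that $k|m(\lambda)|<1$ for $\lambda>\Lambda_k(\rho)$, and that $k|m(\lambda)|>1$ for $\lambda_+<\lambda<\Lambda_k(\rho)$. Note also that $\Lambda_k(\rho)\le\rho+2\sqrt\rho+k$.

## 3. Estimates for the Resolvent

Fix $R>1$ and let $D\le n\le RD$. In this section $A=A_n$ and $m=m_{n/D}(z)$, where $z$ lies on the segment
$$\Gamma=\{E+id^{-10}:|E|\le R\}.$$
We write $X\lesssim Y$ if $X\le d^CY$ for all large $d$, with $C$ depending only on $R$. Note that $1/D\le\tau^8$.

Let $G=(A-z)^{-1}$, $G_j=(A-v_jv_j^*-z)^{-1}$ and $g_j=v_j^*G_jv_j$. Then
$$G-G_j=-\frac{G_jv_jv_j^*G_j}{1+g_j}.\tag{5}$$
Since $\operatorname{Im}(zg_j)\ge0$, we have $|1+g_j|^{-1}\le|z|/\operatorname{Im}z\lesssim1$. The same bound holds with $\mathbb Eg_j$ or $m$ in place of $g_j$.

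Let $\mathbb E^{(j)}$ denote integration over $x_j$ alone. For unit vectors $u,w$, the Cauchy–Schwarz inequality and Lemma 2.1(ii) give
$$\mathbb E^{(j)}|w^*(G-G_j)u|\lesssim\frac1D,\qquad\mathbb E^{(j)}|w^*(G-G_j)u|^2\lesssim\frac{\tau^8}D.\tag{6}$$

The first lemma follows the usual derivation of the Marchenko–Pastur equation. It holds for every $M$.

**Lemma 3.1.** *For unit vectors $u,w$, the variances of $w^*Gu$ and $w^*G_ju$ are $\lesssim\tau^8$, also after conditioning on any subset of the points. Moreover $\|\mathbb EG-mI\|\lesssim\tau^4$.*

*Proof.* The variance bounds follow from (6) and the Efron–Stein inequality.

By translation invariance, $\mathbb E(g_n\mid x_n)$ is a constant $g$, equal to $D^{-1}\mathbb E\operatorname{tr}G_n$. Hence $\mathbb E(|g_n-g|^2\mid x_n)\lesssim\tau^8$. From $I+zG=AG$ and (5),
$$w^*(I+z\mathbb EG)u=n\,\mathbb E\frac{(w^*v_n)(v_n^*G_nu)}{1+g_n}.$$
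Replacing $g_n$ by $g$ causes an error
$$\lesssim n\big(\mathbb E|w^*v_n|^2|g_n-g|^2\big)^{1/2}\big(\mathbb E|v_n^*G_nu|^2\big)^{1/2}\lesssim\tau^4.$$

Put $b=\frac{n/D}{1+g}-z$. Using (6) we obtain $\|b\,\mathbb EG_n-I\|\lesssim\tau^4$, and therefore $|bg-1|\lesssim\tau^4$. Since $\operatorname{Im}b\le-\operatorname{Im}z$ and $|b|\lesssim1$, it follows that $\|\mathbb EG-gI\|\lesssim\tau^4$ and $\operatorname{Im}g\ge d^{-C}$.

By (3),
$$(1+g)(1-bg)=z(g-m)(g-\tilde m),\qquad \tilde m=1/(zm).$$
As $\operatorname{Im}\tilde m\le0$, we conclude that $|g-m|\lesssim\tau^4$. ∎

Let $\nu$ be a real measure of total variation at most $2$, and let $\phi$ be a Lipschitz function supported in $[-R,R]$. Convolution with the Poisson kernel of width $d^{-10}$ changes $\phi$ uniformly by $O(d^{-5})$. Therefore
$$\Big|\int\phi\,d\nu\Big|\le C\Big(d^{-5}+\int_\Gamma\Big|\int\frac{d\nu(s)}{s-z}\Big|\,|dz|\Big),\tag{7}$$
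where $C$ depends only on $R$ and the Lipschitz constant. The spectral measures $v(y)^*1(A\in\cdot)v(x)$ are real, so (7) applies to them. With Lemma 3.1 it gives, for every $M$ and uniformly in $y$,
$$\mathbb E\Big|v(y)^*\phi(A)v(y)-\int\phi\,d\sigma_{n/D}\Big|\to0.\tag{8}$$

We need a much smaller exceptional probability, as in the isotropic laws of [7]. This is possible only if no sample point is close to the test vector. Put $\xi=\exp(-d(\log d)^{5/4})$.

**Proposition 3.2.** *Assume that $\alpha_d$ is bounded. For large $d$ and any unit vectors $u,w$, the following implication holds outside an event of probability at most $\xi$:*
$$\max_{j\le n}|v_j^*u|\le\delta\quad\Longrightarrow\quad\sup_{z\in\Gamma}|w^*Gu-m\,w^*u|\le\sqrt\delta.$$

*Proof.* We reveal the points one at a time. Very few of them have a noticeable influence, and each of these multiplies the accumulated error by at most a power of $d$.

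**Step 1. A martingale.** Fix $z$. Let $\mathbb E_t$ be conditional expectation given $x_1,\dots,x_t$, and set
$$\psi_t=\mathbb E_tGu,\qquad Y_t=\mathbb E_t(G-G_t)u,\qquad a_t=\mathbb E_t|v_t^*G_tu|.$$
Since $G_t$ does not depend on $x_t$, we have $\psi_t-\psi_{t-1}=Y_t-\mathbb E_{t-1}Y_t$. By (5), $\|Y_t\|\lesssim a_t\lesssim1$.

By (6), $\|\mathbb E_tG_tu-\psi_{t-1}\|\lesssim1/D$. Estimating $a_t$ by the conditional mean and the conditional variance from Lemma 3.1, we get
$$\|Y_t\|\lesssim|v_t^*\psi_{t-1}|+\tau^4.\tag{9}$$

**Step 2. Large steps.** Call $t$ *large* if $a_t>\tau$. Lemma 2.1(ii) gives $\mathbb E_{t-1}a_t^4\lesssim\tau^8/D$. So, given the past, $t$ is large with probability $\lesssim\tau^4/D$.

Let $\ell=\lceil(\log d)^{3/2}\rceil$. The probability of $\ell$ or more large steps is at most
$$\binom n\ell(d^C\tau^4/D)^\ell\le\tau^\ell.$$
Write $Y_t'=Y_t1(a_t>\tau)$ and $Y_t''=Y_t-Y_t'$. We also have $\sum_t\|\mathbb E_{t-1}Y'_t\|\lesssim\tau^4$.

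**Step 3. Small steps.** Let $S_t=\sum_{j\le t}(Y_j''-\mathbb E_{j-1}Y_j'')$. For a fixed unit vector $f$, the martingale $f^*S_t$ has increments $\lesssim\tau$. By (6), its total conditional variance is $\lesssim\tau^8$.

Freedman's inequality [10] states that a real martingale starting at $0$, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $x$ with probability at most $\exp(-x^2/(2V+2Bx))$. Hence
$$\mathbb P(|f^*S_t|>\tau^{1/2})\le4\exp(-\tau^{-1/3}).$$

Put $v_{n+1}=w$. Each $v_t$ is independent of $S_{t-1}$. So outside an event of probability $\tau^\ell+4(n+1)\exp(-\tau^{-1/3})$, there are fewer than $\ell$ large steps and $|v_t^*S_{t-1}|\le\tau^{1/2}$ for all $t\le n+1$.

**Step 4. The recursion.** Work outside this event, and let $b_t=\delta+\sum_{j\le t}\|Y_j'\|$. Since $\|\psi_0-mu\|\lesssim\tau^4$, Steps 2 and 3 give
$$|v_t^*\psi_{t-1}-m\,v_t^*u|\le b_{t-1}\qquad(t\le n+1).\tag{10}$$
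If $|v_t^*u|\le\delta$ for all $t\le n$, then (9) and (10) imply $b_t\le d^Cb_{t-1}$. Moreover $b_t=b_{t-1}$ unless $t$ is large. Thus $b_n\le d^{C\ell}\delta=\delta^{1-o(1)}$. For $t=n+1$, (10) says that $|w^*Gu-m\,w^*u|\le\delta^{1-o(1)}$.

Finally take a union bound over a $\delta$-net of $\Gamma$, and use that the $z$-derivatives of $G$ and $m$ are $\lesssim1$. Since $\log n=O(d\log d)$, the total exceptional probability is at most $\xi$. ∎

## 4. Bandwidths of Polynomial Size

Proposition 3.2 alone allows a small proportion of outlying eigenvalues. To exclude them, we show that their expected number decreases by a constant factor whenever the cutoff moves outward by $d^{-3}$. The comparison rests on a deterministic lemma.

**Lemma 4.1.** *Let $B$ be self-adjoint on $H$, let $V:\mathbb C^s\to H$ be linear, and let $t\in\mathbb R$ and $\eta>0$. Suppose that*
$$a=\|V^*(t-B)^{-1}1(B<t-\eta)V\|<1.$$
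*Then*
$$\operatorname{tr}V^*1(B+VV^*\ge t)V\le(1-a)^{-2}\operatorname{tr}V^*1(B\ge t-\eta)V.$$

*Proof.* Let $P=1(B\ge t-\eta)$, and let $\psi$ be an eigenvector of $B+VV^*$ with eigenvalue $t'\ge t$. Then $(I-P)\psi=(t'-B)^{-1}(I-P)VV^*\psi$, the inverse being taken on the range of $I-P$. Therefore $\|V^*(I-P)\psi\|\le a\|V^*\psi\|$, and so $(1-a)\|V^*\psi\|\le\|V^*P\psi\|$. Square this inequality and sum over an orthonormal basis of such eigenvectors. ∎

**Proposition 4.2.** *Assume $\rho_d\to\rho\in(1,\infty)$ and $\limsup\alpha_d\le\alpha<\infty$.*

*(i) For fixed $\lambda<\lambda_-$, we have $\lambda_{\min}(A_r)>\lambda$ w.h.p.*

*(ii) For a fixed integer $k\ge1$ and fixed $\lambda>\Lambda_k(\rho)$,*
$$\mathbb P(\|A_r\|\ge\lambda)\le d^{(\alpha-k+o(1))d/2}.$$

*Proof.* We may assume $\lambda>0$. Let $\eta=d^{-3}$ and $m_0=m_\rho(\lambda)$. Choose a compactly supported Lipschitz function $0\le\chi\le1$ that equals $1$ near $[\lambda_-,\lambda_+]$ and vanishes on an open half-line containing $\lambda$. Take $R$ large. All estimates below are uniform in $|t-\lambda|\le1/d$.

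**Step 1. The lower edge.** Write $A=A_r$, $B=A_{r-1}$, $v=v_r$, and $F(t)=\mathbb E\operatorname{tr}1(A\le t)$. Call $x_r$ *isolated* if it lies outside $E=\bigcup_{j<r}(x_j+U)$.

Suppose that $x_r$ is isolated and that the exceptional event of Proposition 3.2, for $B$ and $u=w=v$, does not occur. By (5), on $\Gamma$ we have
$$v^*(A-z)^{-1}v=\frac m{1+m}+O(d^C\sqrt\delta).$$
By (7) and Remark 2, $v^*(1-\chi(A))v=O(d^{-5})$. We also have
$$\frac{1(s>t+\eta)}{s-t}\le\frac{\chi(s)}{s-t}+\frac{1-\chi(s)}\eta.$$
Another application of (7) therefore gives
$$v^*(A-t)^{-1}1(A>t+\eta)v\le\frac{m_0}{1+m_0}+o(1).$$
Lemma 4.1, applied to $-A$, $v$ and $-t$, now yields
$$v^*1(B\le t)v\le\big((1+m_0)^2+o(1)\big)\,v^*1(A\le t+\eta)v.\tag{11}$$

We take expectations. On the right, exchangeability gives
$$\mathbb E\,v^*1(A\le t+\eta)v=r^{-1}\mathbb E\operatorname{tr}A1(A\le t+\eta)\le r^{-1}(t+\eta)F(t+\eta).$$
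On the left we use the translation invariance of $H$. For all $p\in H$,
$$\int_E|p|^2\le\int_U\sum_{j<r}|p(x_j+y)|^2dy\le\beta\|B\|\,\|p\|^2.$$
By (2), $\beta\|B\|=o(1)$ outside an event of probability $D^{-2}$. Summing over the eigenvectors of $B$ with eigenvalue at most $t$, and using $B\le A$, we find
$$\mathbb E\big[1(x_r\notin E)\,v^*1(B\le t)v\big]\ge(1-o(1))F(t)/D-D^{-2}.$$

Thus (11) implies
$$F(t)\le\big(\lambda(1+m_0)^2/\rho+o(1)\big)F(t+\eta)+O(1/D).$$
By (4), the coefficient is at most a constant $\theta<1$. After $d^2$ iterations we obtain $F(\lambda)\le\theta^{d^2}D+O(1/D)$. This tends to $0$ because $\log D=O(d\log d)$, and (i) follows.

**Step 2. Clusters.** Join $i\ne j$ by an edge if $x_i-x_j\in U$. By counting spanning trees, a given set of $s$ points is connected with probability $\pi_s\le s^s(\beta/D)^{s-1}$. Let $\Omega_n$ be the event that the graph on $x_1,\dots,x_n$ has no component with more than $k$ vertices. Then
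$$\mathbb P(\Omega_r^c)\le r^{k+1}\pi_{k+1}=O(D\beta^k)\le d^{(\alpha-k+o(1))d/2}.\tag{12}$$

For $r-kd^2\le n\le r$ put $F_n(t)=\mathbb E[1_{\Omega_n}\operatorname{tr}1(A_n\ge t)]$. Let $V_S$ have the columns $v_j$, $j\in S$. Then
$$t\operatorname{tr}1(A_n\ge t)\le\operatorname{tr}A_n1(A_n\ge t)=\sum_{S\text{ a component}}\operatorname{tr}V_S^*1(A_n\ge t)V_S.\tag{13}$$

**Step 3. The upper edge.** Fix $S$ with $|S|=s\le k$ and condition on its points. Put $V=V_S$ and $B=A_n-VV^*$. If $S$ is a component, every column of $V$ satisfies the hypothesis of Proposition 3.2 for $B$. Outside an event of conditional probability $k^2\xi$, (7) then gives
$$V^*(1-\chi(B))V=O(d^{-5}),\qquad V^*\chi(B)(t-B)^{-1}V=|m_0|V^*V+o(1).$$
So Lemma 4.1 applies with $a\le s|m_0|+o(1)$, which is less than $1$ by Remark 3. It gives
$$\operatorname{tr}V^*1(A_n\ge t)V\le\big((1+sm_0)^{-2}+o(1)\big)\sum_{j\in S}v_j^*1(B\ge t-\eta)v_j.$$

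When taking the expectation of the right side, we retain only two restrictions: $S$ is connected, and the other $n-s$ points have no component larger than $k$. These involve independent sets of points. By translation invariance,
$$\mathbb E[1(S\text{ connected})\,v_jv_j^*]=\pi_sI/D\qquad(j\in S).$$
Hence (13) yields
$$tF_n(t)\le\sum_{s=1}^k\binom ns\pi_s\Big[\big((1+sm_0)^{-2}+o(1)\big)\frac sDF_{n-s}(t-\eta)+k^3\xi\Big].$$

The coefficient of $F_{n-1}$ tends to $\rho(1+m_0)^{-2}$, which is less than $\lambda$ by (4). The other coefficients are $O(\beta)$. So for a constant $\theta<1$,
$$F_n(t)\le\theta\max_{1\le s\le k}F_{n-s}(t-\eta)+O(D\xi).$$
After $d^2$ iterations, $F_r(\lambda)\le\theta^{d^2}D+O(D\xi)$. This is $o(d^{-Cd})$ for every $C$. Together with (12), it proves (ii). ∎

## 5. Reduction to Small Cubes and the Largest Eigenvalue

Let $L=2d^5$. By passing to subsequences, we may assume that either $N\ge L$ for all $d$ or $N<L$ for all $d$.

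Suppose first that $N\ge L$. Let $Q=[-L/2,L/2)^d$, and let $H'$ be the space of $L$-periodic trigonometric polynomials of degree $M'=d^5+d^3$ in each variable. Its dimension is $D'=(1+o(1))L^d$. We call the $D$ overlapping cubes $y+Q$, $y\in[0,N)^d\cap\mathbb Z^d$, *cells*. Let $Z_y^+$ and $Z_y^-$ be the maximum and minimum of
$$\sum_{x_j\in y+Q}|q(x_j)|^2\qquad\text{over } q\in H'\text{ with }\int_Q|q|^2=1,$$
where the sample is extended $N$-periodically.

If $N<L$, we use the single cell $Q=\mathbb T_N$ with $H'=H$. The next lemma is then trivial.

**Lemma 5.1.** *Let $\vartheta=2d^{-d}$. For large $d$ and every sampling set,*
$$(1-\vartheta)\|A_r\|^{1/2}\le(1+\vartheta)\max_y(Z_y^+)^{1/2},$$
$$\lambda_{\min}(A_r)^{1/2}\ge(1-\vartheta)\min_y(Z_y^-)^{1/2}-\vartheta\|A_r\|^{1/2}.$$

*Proof.* Let
$$\varphi(t)=c\Big(\frac{\sin(\pi t/d^3)}{\pi t/d^3}\Big)^d,\qquad\|\varphi\|_2=1,\qquad\Phi=\varphi^{\otimes d}.$$
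For large $d$ we have $c\le1$. The spectrum of $\varphi$ lies in $[-1/(2d^2),1/(2d^2)]$. Poisson summation shows that $\sum_{y\in\mathbb Z}\varphi(t-y)^2=1$. It also shows that, for a unit vector $p\in H$,
$$q_y(x)=\sum_{l\in\mathbb Z^d}p(x+lL)\Phi(x+lL-y)\tag{14}$$
belongs to $H'$.

Put $\omega_l(x)=\sum_{y\in\mathbb Z^d:\,x-y\in Q}\Phi(x+lL-y)^2$, so that $\sum_l\omega_l=1$. This function is a product over the coordinates. A factor with $l_i=0$ is at most $1$, and any other factor is at most $L(\pi|l_i|d^2)^{-2d}$. Consequently
$$\sum_{l\ne0}\|\omega_l\|_\infty^{1/2}\le d^{-d},\qquad1-d^{-d}\le\omega_0^{1/2}\le1.$$

For a measure $\nu$ on $\mathbb T_N$ consider the seminorm $|||q|||_\nu^2=\sum_y\int_{y+Q}|q_y|^2d\nu$. The $l$-th term of (14) has squared seminorm $\int_{\mathbb T_N}|p(x+lL)|^2\omega_l(x)\,d\nu(x)$. Since $H$ is translation invariant, the triangle inequality gives
$$\big|\,|||q|||_\nu-\|p\|_{L^2(\nu)}\big|\le\vartheta\sup_{f\in H,\ \|f\|=1}\|f\|_{L^2(\nu)}.$$
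Apply this to $\nu=\sum_j\delta_{x_j}$ and to Lebesgue measure. The ratio of the two squared seminorms lies between $\min_yZ_y^-$ and $\max_yZ_y^+$, and both assertions follow. ∎

Let $Z^\pm(c)$ denote the corresponding quantities for a Poisson process of intensity $c$ in one cell. Up to the factor $\dim H'/|Q|=1+o(1)$, they are the extreme eigenvalues in a problem with $\limsup\alpha_d\le10$. For fixed $c$, the number of points is $(1\pm1/d)c|Q|$ outside an event of probability $o(d^{-Cd})$ for every $C$. By monotonicity in the sampling set, Proposition 4.2 gives, for fixed $c>1$, $k$, and $\lambda>\Lambda_k(c)$,
$$\liminf\mathbb EZ^-(c)\ge(\sqrt c-1)^2,\qquad\mathbb P(Z^+(c)\ge\lambda)\le d^{(10-k+o(1))d/2}.\tag{15}$$
Conversely, a sample of size $r\ge D$ can be coupled so that w.h.p. it lies between Poisson processes of intensities $(1\pm1/d)\rho_d$.

The next lemma constructs the clusters.

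**Lemma 5.2.** *Fix $\varepsilon>0$. Let $k=k(d)\ge1$ be integers with $k-1\le(1-\varepsilon)\alpha_d$, and let $n\ge kD/d$. Then w.h.p. there is $u=v(y)$ such that $A_n\ge kuu^*-o(k)I$.*

*Proof.* For $k=1$ take $u=v_1$. Let $k\ge2$. A Euclidean ball of radius $1/\log d$ has volume $\omega=d^{-d/2+o(d)}$, and a maximal packing of $\mathbb T_N$ contains at least $D/(2^d\omega)$ such balls.

W.h.p. the sample contains a Poisson process of intensity $k/(2d)$. Independently, each ball contains exactly $k$ points of this process with probability at least $(\omega/(2ed))^k$. The expected number of such balls is at least
$$D\,2^{-d}(2ed)^{-k}\omega^{k-1}=d^{(\alpha_d-(k-1)(1+o(1)))d/2}\to\infty.$$
So one exists w.h.p. Let $y$ be its center. Since $K(s)\ge1-\pi^2s^2/2$, we have $\|v(x)-v(y)\|=o(1)$ uniformly on the ball. ∎

*Proof of Theorem 1.2.* **Step 1. Part (a).** Let $k=\lfloor\alpha\rfloor+1$. The upper bound is Proposition 4.2(ii). By (8), $\|A_r\|\ge\lambda_+-o(1)$ w.h.p. It remains to prove the lower bound when $k>1+\sqrt\rho$.

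Since $k-1<\alpha$, Lemma 5.2 applies to the first $n=\lceil kD/d\rceil=o(r)$ points. The resulting vector $u$ is independent of $B=A_r-A_n$. Fix $\lambda\in(\lambda_+,\Lambda_k(\rho))$. If $\|B+kuu^*\|<\lambda$, then, with $\chi$ as in Section 4,
$$1>k\,u^*(\lambda-B)^{-1}u\ge k\,u^*\chi(B)(\lambda-B)^{-1}u.$$
By (8) the last expression tends to $k|m_\rho(\lambda)|>1$. Hence $\|A_r\|\ge\lambda-o(1)$ w.h.p.

**Step 2. The lower bound in (b).** The trace gives $\|A_r\|\ge\rho_d$, which settles $\gamma=0$. Otherwise fix $0<\gamma'<\gamma$. Take $k=\lceil\gamma'\rho_d\rceil$, and define $n,u,B$ as in Step 1. Given $u$, the variable $u^*Bu$ has mean $(1-o(1))\rho_d$ and variance at most $\tau^8\rho_d$. Thus w.h.p.
$$\|A_r\|\ge u^*A_ru\ge(1+\gamma'-o(1))\rho_d.$$

**Step 3. The upper bound in (b).** We may assume $\gamma<\infty$, so that $\rho_d\to\infty$. Fix $\varepsilon\in(0,1)$ and a large constant $c$. Set
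$$k=\lceil(\gamma+\varepsilon)c\rceil,\qquad\lambda=c+3\sqrt c+k,\qquad J=\lceil(1+1/d)\rho_d/c\rceil,\qquad\zeta=\frac8{\varepsilon^2c}.$$
Then $\lambda>\Lambda_k(c)$. Color the points of a Poisson process of intensity $Jc$ independently and uniformly with $J$ colors. The color classes are independent Poisson processes of intensity $c$.

Condition on an uncolored configuration with $Z^+(Jc)>(1+\varepsilon)J\lambda$, and let $q$ be a maximizer. We have $|q|^2\le\dim H'/|Q|\le2$. So the sum of $|q|^2$ over one color has mean greater than $(1+\varepsilon)\lambda$, and its variance is at most twice its mean. By Chebyshev's inequality this sum is below $\lambda$ with probability at most $\zeta/2$. By Markov's inequality, with probability at least $1/2$ there are at least $(1-\zeta)J$ colors with $Z^+\ge\lambda$.

Together with (15), for $k>10$ this gives
$$\mathbb P\big(Z^+(Jc)>(1+\varepsilon)J\lambda\big)\le2^{J+1}d^{-(k-10-o(1))(1-\zeta)Jd/2}.$$
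Choose $c$ so large that $(k-10)(1-\zeta)\ge(\gamma+\varepsilon/2)c$. The bound is then at most $d^{-(\gamma+\varepsilon/3)\rho_dd/2}$. This is $o(1/D)$, because $D=d^{(\gamma+o(1))\rho_dd/2}$.

A union bound over the cells and Lemma 5.1 give $\|A_r\|/\rho_d\le(1+\varepsilon)\lambda/c+o(1)$ w.h.p. Let $c\to\infty$ and then $\varepsilon\to0$. ∎

## 6. Entropy and the Smallest Eigenvalue

The constant $h$ enters through a statement in one variable.

**Lemma 6.1.** *(i) For every $h'<h$ there is $s\in(1,2]$ such that, for $d=1$ and all large $N$, every unit vector $p\in H$ satisfies $\int_0^N|p|^{2s}\le e^{-(s-1)h'}$.*

*(ii) For every $h'>h$ there is a Schwartz function $f$ with $\|f\|_2=1$, $\operatorname{supp}\hat f\subset(-\frac12,\frac12)$, and $\mathcal E(f)<h'$.*

*Proof.* Fix $b\in(1,2)$ and a Schwartz function $\varphi$ of norm one with spectrum in $[-\frac{b-1}2,\frac{b-1}2]$.

(i) Define
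$$w(y)=\int_{\mathbb R}|p(x)\varphi(x-y)|^2dx,\qquad f_y=w(y)^{-1/2}\,p\,\varphi(\cdot-y).$$
The function $w$ is positive and $N$-periodic, with integral $1$ over a period. Each $f_y$ has norm one and spectrum in $[-b/2,b/2]$. Hence $|f_y|^2\le b$ and, by dilation, $\mathcal E(f_y)\ge h-\log b$.

Let $(X,Y)$ have density $w(y)|f_y(x)|^2$ on $\mathbb R\times[0,N)$, and put $W=-\log|f_Y(X)|^2$. Then $W\ge-\log2$ and $\mathbb EW\ge h-\log b$. Since $X-Y$ has density $|\varphi|^2$,
$$\mathbb P(W>t)\le\mathbb P(|X-Y|>e^{t/2})+2e^{-t/2}\le C_\varphi e^{-t/2}.$$
So $\mathbb EW^2$ is bounded independently of $p$ and $N$. For $a=s-1\in(0,1]$ we obtain
$$\mathbb Ee^{-aW}\le1-a(h-\log b)+C'_\varphi a^2.$$

Let $c_N=\int_{|t|<N/2}|\varphi|^2$, which tends to $1$. We have
$$c_N|p(x)|^2=\int_{|y-x|<N/2}|f_y(x)|^2w(y)\,dy.$$
Jensen's inequality and periodicity under $(x,y)\mapsto(x+N,y+N)$ give
$$c_N^s\int_0^N|p|^{2s}\le\int_0^N\!\!\int_{\mathbb R}|f_y(x)|^{2s}w(y)\,dy\,dx=\mathbb Ee^{-aW}.$$
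Choose $b$ close to $1$, then $a$ small, and then $N$ large.

(ii) Take an almost minimizing $f_0$ in the definition of $h$, and define $w$ and $f_y$ as above with $f_0$ in place of $p$. Now $w$ is a probability density on $\mathbb R$, and $|f_0|^2=\int|f_y|^2w(y)\,dy$. By concavity of $-t\log t$, some $y$ satisfies $\mathcal E(f_y)\le\mathcal E(f_0)$. This $f_y$ is a Schwartz function. Its normalized dilate by the factor $b^2$ has spectrum inside $(-\frac12,\frac12)$ and entropy at most $\mathcal E(f_0)+2\log b$. ∎

We use Wu's logarithmic Sobolev inequality [18] in the following form. For a functional $F$ of a point configuration, let $\Delta_xF$ be its increment when the point $x$ is added.

**Proposition 6.2.** *For a Poisson process of intensity $c$ on $Q$ and a functional $F$ that is bounded above,*
$$\mathbb E[Fe^F]-\mathbb Ee^F\log\mathbb Ee^F\le c\,\mathbb E\Big[e^F\int_Q\Psi(\Delta_xF)\,dx\Big],\qquad\Psi(a)=ae^a-e^a+1.$$

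*Proof of Theorem 1.3.* **Step 1. Concentration in one cell.** Assume the hypothesis of (a). Put $c=(1-1/d)\rho_d$ and $Z=Z^-(c)$. There are fixed $s\in(1,2]$ and $h'>0$ such that every normalized $q\in H'$ satisfies
$$\int_Q|q|^{2s}\le b_d:=2e^{-(s-1)h'd}.$$
If $N\ge L$, we take $h'=h-\varepsilon/2$ and use Lemmas 6.1(i) and 2.1(i). The factor $2$ absorbs the dilation from period $2M'+1$ to period $L$. If $N<L$, we take $s=2$ and use Lemma 2.1(ii).

If $q$ is a minimizer for $Z$, then $0\le\Delta_xZ\le|q(x)|^2$. For $a\ge0$ we have $\Psi(-a)\le\min(1,a^2)\le a^s$. Proposition 6.2 with $F=-tZ$ therefore gives
$$\frac{d}{dt}\Big(\frac1t\log\mathbb Ee^{-tZ}\Big)\le c\,b_d\,t^{s-2}\qquad(t>0).$$
Integrating as in Herbst's argument and applying Markov's inequality, we get, for fixed $\zeta>0$,
$$\mathbb P(Z\le\mathbb EZ-\zeta c)\le\exp\Big(-t\zeta c+\frac{c\,b_d\,t^s}{s-1}\Big).$$
Let $t$ be a sufficiently small constant multiple of $e^{h'd}$. Then, for a constant $a_0>0$,
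$$\mathbb P(Z\le\mathbb EZ-\zeta c)\le\exp(-a_0\rho_de^{h'd}).\tag{16}$$

**Step 2. Conclusion of (a).** We claim that
$$\liminf\mathbb EZ/c\ge(1-\rho^{-1/2})^2.$$
For finite $\rho$ this follows from (15) and monotonicity. For $\rho=\infty$, superadditivity of the smallest eigenvalue gives $\mathbb EZ\ge\lfloor c/c_0\rfloor\,\mathbb EZ^-(c_0)$. We apply (15) and let $c_0\to\infty$.

If $N\ge L$, the bound (16) is $o(1/D)$, since $\log D\le\rho_de^{(h-\varepsilon)d}$. If $N<L$, there is only one cell. In either case, w.h.p. every cell satisfies $Z_y^-\ge\mathbb EZ-\zeta c$.

By (2), $\vartheta^2\|A_r\|/\rho_d\le8\vartheta^2(1+e^{hd})\to0$ w.h.p. Lemma 5.1 now gives the required lower bound for $\lambda_{\min}(A_r)/\rho_d$. The matching upper bound follows from (8) if $\rho<\infty$, and from the trace if $\rho=\infty$.

**Step 3. A concentrated polynomial.** Assume the hypothesis of (b). Then $\log D\ge e^{hd}$ for large $d$, so $N$ grows faster than every power of $d$. Take $f$ from Lemma 6.1(ii) with $h'=h+\varepsilon/2$, and let
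$$E=\big\{x\in[-\tfrac12\sqrt N,\tfrac12\sqrt N)^d:\ |f^{\otimes d}(x)|^2\ge e^{-h'd}\big\}.$$
Then $|E|\le e^{h'd}$. The law of large numbers for $-\log|f|^2$ under the density $|f|^2$, together with the decay of $f$, shows that $\int_E|f^{\otimes d}|^2\to1$.

The periodization $p_1=\sum_{l\in\mathbb Z}f(\cdot+lN)$ has degree at most $M$. Its restriction to $[-N/2,N/2)$ differs from $f$ by $O(1/N)$ in $L^2(\mathbb R)$. Since $d/N\to0$, the polynomial $p=p_1^{\otimes d}\in H$ satisfies
$$\|p\|\to1,\qquad e_d:=\int_{\mathbb T_N\setminus E}|p|^2\to0.$$

**Step 4. An empty translate.** The torus contains at least $\lfloor\sqrt N\rfloor^d\ge D^{1/3}$ disjoint translates $y+E$. Each is free of sample points with probability
$$(1-|E|/D)^r\ge\exp(-2\rho_de^{h'd})=D^{-o(1)}.$$
Let $S$ count the empty translates, so that $\mathbb ES\to\infty$. As in the proof of [4, Theorem 4.3], the inequality $1-2a\le(1-a)^2$ shows that these events are pairwise negatively correlated. Hence $\operatorname{Var}S\le\mathbb ES$, and $S>\frac12\mathbb ES$ w.h.p.

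Given that $y+E$ is empty, the sum $\sum_j|p(x_j-y)|^2$ has expectation $re_d/(D-|E|)\le2\rho_de_d$. Let $S'$ count the empty translates for which this sum exceeds $\rho_d\sqrt{e_d}$. Then $\mathbb ES'\le2\sqrt{e_d}\,\mathbb ES$, so $S'<S$ w.h.p. A translate of $p$ therefore shows that
$$\lambda_{\min}(A_r)/\rho_d\le\sqrt{e_d}/\|p\|^2\to0.\qquad∎$$

*Proof of Theorem 1.1.* By passing to subsequences, we may assume that $\rho_d$, $\alpha_d$ and $\alpha_d/\rho_d$ converge in $[0,\infty]$. Since (1) fails for $r<D$, we may also assume $r\ge D$. Under either sufficient condition we have $\rho_d\ge\alpha_d=2\log D/(d\log d)$, so Theorem 1.3(a) applies.

Part (b) now follows from Theorems 1.2(b) and 1.3(a).

For (a), suppose that $\rho_d\ge9\mu^{-2}(1+\alpha_d)$. The limit of $\lambda_{\min}(\mathcal T)/r$ is at least $1-2\mu/3$. If $\rho_d\to\infty$, Theorem 1.2(b) bounds the limit of $\lambda_{\max}(\mathcal T)/r$ by $1+\mu^2/9$. Otherwise, Proposition 4.2(ii) with $k=\lfloor\alpha\rfloor+1$ gives, w.h.p.,
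$$\frac{\lambda_{\max}(\mathcal T)}r\le1+\frac2{\sqrt\rho}+\frac k\rho+o(1)\le1+\frac{2\mu}3+\frac{\mu^2}9+o(1)<1+\mu.$$

Finally, if $1\le\rho_d\le(1+\alpha_d)/8$, then $\alpha_d\ge7\rho_d$. Lemma 5.2 with $k=\lceil3\rho_d\rceil$ and $n=r$ gives $\lambda_{\max}(\mathcal T)/r\ge3-o(1)$ w.h.p., so (1) fails. ∎

REMARK: All results are asymptotic in $d$, and the proofs give no practical value of $d$ from which they apply. We have not determined the numerical value of $h$, the behavior inside the window $r=e^{-(h+o(1))d}D\log D$, or the limit in Theorem 1.2(a) at a positive integer $\alpha$. In the last case the proof places $\lambda_{\max}(\mathcal T)/D$ between $\Lambda_\alpha(\rho)-o(1)$ and $\Lambda_{\alpha+1}(\rho)+o(1)$ w.h.p.
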